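# Optimal relaxation of hierarchical SSOR for the isotropic model problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical SSOR (HSSOR) preconditioner when each point, line and plane pivot is multiplied by its own positive weight. For the Dirichlet Laplacian on a uniform grid in the cube of dimension $d\ge2$, we prove that the best attainable condition number has exact order $h^{-2/3}$. In three dimensions, unweighted HSSOR has order $h^{-2}$, and the best earlier estimate known to us for a nested factorization is $O(h^{-1})$. The optimal order is reached by an explicit limiting member of the family, whose plane pivots are tridiagonal in a direction that changes from plane to plane. In three dimensions it needs about half the tridiagonal solves of HSSOR. For each fixed $m$, adding $m$ such sweeps gives condition number $O(h^{-2/(2m+1)})$.

**Keywords:** Fourier analysis, preconditioners, nested factorization, SSOR, condition number

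**AMS classification:** 65F08, 65F10, 65N22

## 1 Introduction

A finite difference discretization of an elliptic equation with mesh size $h$ leads to a linear system
$$Au=f$$
with a symmetric positive definite (SPD) matrix. If conjugate gradients are applied with an SPD preconditioner $B$, the standard bound on the iteration count is proportional to the square root of
$$\operatorname{cond}(B^{-1}A)=\lambda_{\max}(B^{-1}A)/\lambda_{\min}(B^{-1}A).$$
For a family of inexpensive preconditioners, one would therefore like to know how slowly this ratio can grow as $h\to0$.

For the model problem, ILU(0) gives order $h^{-2}$, while relaxed SSOR and modified ILU give $O(h^{-1})$ [2, 9]. Fourier treatments of these methods can be found in [5, 7]. Block factorizations can do better. Closest to our work are the tangential and two-frequency decompositions [3, 4], the AILU method [8], and the modified tangential filtering decomposition [13]. For the last of these, Fourier analysis of the five-point stencil gives $O(h^{-2/3})$. In three dimensions, however, each pivot of such a factorization is a two-dimensional elliptic problem, which must itself be solved or approximated.

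Nested factorization [1] avoids plane problems and uses only tridiagonal solves. The best estimate we know for this family is the $O(h^{-1})$ Fourier estimate for modified nested factorization [12]. HSSOR is the member called RNF(0,0) in [11], and it needs no setup. Kumar [10] analyzed it for the periodic three-dimensional isotropic problem and gave the estimate $\operatorname{cond}(B^{-1}A)\approx0.006\,h^{-2}$.

We allow an arbitrary positive weight on every pivot of HSSOR and find the optimal order for the isotropic Dirichlet problem. In three dimensions, Theorem 1 reads
$$\frac{h^{-2/3}}{372}\ \le\ \inf_{\text{weights}}\operatorname{cond}(B^{-1}A)\ <\ 6h^{-2/3}+42 .$$
The exponent is the same in every dimension $d\ge2$. Thus the order known for two-dimensional line factorizations can be reached in all dimensions with line solves alone. The lower bound also covers exactly solved plane pivots that are linear combinations of the identity and the plane Laplacian, so these costlier pivots cannot improve the order.

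The construction treats one transverse direction in each plane. Treating directions in turn is the idea behind ADI and fractional step methods [15, 17]; here the plane index plays the role of time. The alternating-direction incomplete factorizations of [6] are different, since they combine factorizations of the whole matrix. Multigrid and recursive red-black factorizations [14] achieve smaller orders by using a hierarchy of grids, and our lower bound does not apply to them.

Section 2 defines the model problem and the preconditioners. Section 3 proves the upper and lower bounds. Section 4 combines several sweeps, and Section 5 concludes.

## 2 Model problem and the preconditioner

Consider $-\Delta u=f$ in $(0,1)^d$, $d\ge2$, with zero Dirichlet data. We take $n\ge2$ interior points in each direction and put $h=1/(n+1)$. Let $S$ be the $n\times n$ shift, $(Sy)_j=y_{j-1}$ with $y_0=0$, and let $X=2I-S-S^T$. We write $S_k$ and $X_k$ for these matrices acting on the $k$th index of a grid point $(i_1,\dots,i_d)$. After scaling by $h^2$, the finite difference matrix is
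$$A=\sum_{k=1}^dX_k=2dI+\sum_{k=1}^d(L_k+L_k^T),\qquad L_k=-S_k .$$
The eigenvalues of $X$ are less than $4$. The smallest is
$$\lambda=2-2\cos\pi h,\qquad 8h^2\le\lambda\le10h^2,$$
and $s$ denotes a corresponding real unit eigenvector.

The set $\{i_d=j\}$ is called plane $j$, and $u_j$ is the restriction of a grid vector $u$ to it. Inequalities between Hermitian matrices are meant in the sense of quadratic forms.

**Definition 1.** For $k=1,\dots,d$, let $W_k$ be a positive diagonal matrix whose entry at $(i_1,\dots,i_d)$ depends only on $(i_k,\dots,i_d)$. The *relaxed HSSOR* preconditioner with these weights is $B=B_d$, where
$$B_0=2dI,\qquad Q_k=W_kB_{k-1},\qquad B_k=(Q_k+L_k)Q_k^{-1}(Q_k+L_k^T).$$

By induction, $B_{k-1}$ is SPD and block diagonal with respect to $(i_k,\dots,i_d)$. It therefore commutes with $W_k$, and $Q_k$ is SPD. For $d=3$ there is one weight per point, one per line and one per plane. The choice $W_1=W_2=W_3=I$ gives the HSSOR method of [10]. The choice $W_2=W_3=I$ gives nested factorization with an arbitrary positive diagonal.

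**Notation 1.** For SPD plane pivots $P=\operatorname{diag}(P_1,\dots,P_n)$, put
$$\Phi(P)=(P-S_d)P^{-1}(P-S_d^T)=P+S_dP^{-1}S_d^T-S_d-S_d^T. \tag{1}$$
With $u_{n+1}=0$, its quadratic form is
$$\langle\Phi(P)u,u\rangle=\sum_{j=1}^n\big\|P_j^{-1/2}(P_ju_j-u_{j+1})\big\|^2. \tag{2}$$

**Definition 2.** SPD pivots are *admissible* if
$$P_j=V_j-c_j(S_{d-1}+S_{d-1}^T),\qquad j=1,\dots,n,$$
where $c_j$ is a real number and $V_j$ is block diagonal with respect to $i_{d-1}$.

Expanding $B_{d-1}$ as in (1) shows that every relaxed HSSOR matrix equals $\Phi(P)$ with admissible $P=Q_d$. SPD pivots of the form $a_jI+c_j(X_1+\dots+X_{d-1})$ are admissible too.

**Definition 3.** For an integer $j$, let $k(j)\in\{1,\dots,d-1\}$ be congruent to $j$ modulo $d-1$. Given $\varepsilon,q>0$, the *alternating preconditioner* is $B(\varepsilon,q)=\Phi(P)$ with
$$P_j=\tau_j\big((1+\varepsilon)I+qX_{k(j)}\big),\qquad \tau_j=1+\frac1j . \tag{3}$$

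For $d=3$, odd planes use lines in the first direction and even planes use lines in the second. The system $B(\varepsilon,q)z=f$ is solved by
$$y_j=P_j^{-1}(f_j+y_{j-1})\quad(j=1,\dots,n),\qquad z_j=y_j+P_j^{-1}z_{j+1}\quad(j=n,\dots,1),$$
with $y_0=z_{n+1}=0$. We call this one *sweep*. Every line solve uses the same matrix $(1+\varepsilon)I+qX$, so setup and matrix storage are $O(n)$, and a sweep costs $O(n^d)$ operations. For $d=3$, a sweep takes $2n^2$ tridiagonal solves to leading order, whereas HSSOR takes $4n^2$.

**Lemma 1.** *For fixed $n$, $\varepsilon$ and $q$, the matrix $B(\varepsilon,q)$ is a limit of relaxed HSSOR matrices.*

*Proof.* Let $\mathcal H_0=(0,\infty)$, and let $\mathcal H_k$ consist of the positive multiples of relaxed HSSOR matrices in dimension $k$. We use $\Phi$ in every dimension. The relaxed HSSOR matrices in dimension $k$ are exactly the matrices $\Phi(P)$ with $P_1,\dots,P_n$ chosen independently in $\mathcal H_{k-1}$.

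Let $\overline{\mathcal H}_k$ be the closure of $\mathcal H_k$ within the SPD matrices. By continuity, pivots in $\overline{\mathcal H}_{k-1}$ give $\Phi(P)\in\overline{\mathcal H}_k$. If $C\in\overline{\mathcal H}_{k-1}$, then as $\eta\downarrow0$,
$$\eta\,\Phi(I\otimes C/\eta)=I\otimes C-\eta(S+S^T)\otimes I+\eta^2SS^T\otimes C^{-1}\longrightarrow I\otimes C .$$
Hence $I\otimes C\in\overline{\mathcal H}_k$. In particular, every $\overline{\mathcal H}_k$ contains the positive multiples of the identity.

For $a>0$, the exact factorization of the SPD tridiagonal matrix $aI+X$ has positive scalar pivots. Using these multiples of the identity as pivots in dimension $k$ gives $aI+X_k\in\overline{\mathcal H}_k$. Repeating the step $C\mapsto I\otimes C$ gives $aI+X_k\in\overline{\mathcal H}_{d-1}$ for all $k\le d-1$. Thus every pivot in (3) lies in $\overline{\mathcal H}_{d-1}$, and the lemma follows from the continuity of $\Phi$. ∎

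## 3 Fourier analysis of relaxed HSSOR

### 3.1 Estimates for the alternating preconditioner

Apply the discrete sine transform in the first $d-1$ directions. It splits the grid vectors into orthogonal subspaces of dimension $n$, called *modes*, which are invariant under $A$ and under every $B(\varepsilon,q)$. On a mode, $X_k$ acts as a number $x_k\in[\lambda,4)$ for $k<d$. Put
$$x=\sum_{k<d}x_k,\qquad t_j=1+\varepsilon+qx_{k(j)},\qquad \Pi=t_1\cdots t_{d-1},\qquad F(t)=t+\frac1t-2 .$$

For a vector $y\in\mathbb R^n$ of the mode, set $y_{n+1}=0$ and
$$g_j=(\tau_jt_j)^{1/2}y_j-(\tau_jt_j)^{-1/2}y_{j+1},\qquad g^0_j=\tau_j^{1/2}y_j-\tau_j^{-1/2}y_{j+1}.$$
Since $\tau_1=2$ and $\tau_j+1/\tau_{j-1}=2$ for $j\ge2$, we have $\|g^0\|^2=\langle Xy,y\rangle$. Writing $B=B(\varepsilon,q)$ and using (2), we obtain
$$\langle Ay,y\rangle=\|g^0\|^2+x\|y\|^2,\qquad \langle By,y\rangle=\|g\|^2. \tag{4}$$

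**Lemma 2.** *On each mode,*
$$B(\varepsilon,q)\le\Big(1+\frac2x\min\{\varepsilon^2+qx,\ (\varepsilon+qx)^2\}\Big)A .$$

*Proof.* We have
$$g_j=t_j^{-1/2}g_j^0+\tau_j^{1/2}\big(t_j^{1/2}-t_j^{-1/2}\big)y_j .$$
Here $\tau_j\le2$ and $1\le t_j\le1+\varepsilon+qx$. As $F$ increases on $[1,\infty)$,
$$\|g\|\le\|g^0\|+\sqrt{2F(1+\varepsilon+qx)}\,\|y\| .$$
The Cauchy–Schwarz inequality and (4) give $B\le(1+2F(1+\varepsilon+qx)/x)A$. The two bounds now follow from $F(1+\mu)\le\mu^2$ for $\mu\ge0$ and from $F'\le1$. ∎

A single pivot sees only one transverse direction. The next lemma uses the fact that any $d-1$ consecutive pivots together see all of them.

**Lemma 3.** *If $\varepsilon q\ge1$, then $A\le5d^3B(\varepsilon,q)$.*

*Proof.* Fix a mode and define $(Ny)_j=y_{j+1}/(\tau_jt_j)$. Then $((I-N)y)_j=(\tau_jt_j)^{-1/2}g_j$, so $\|(I-N)y\|\le\|g\|$. The matrix $N$ is a weighted shift with $\|N\|\le1$ and $\|N^{d-1}\|\le1/\Pi$. With $\gamma=1-1/\Pi$, the Neumann series gives
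$$\|y\|\le\frac{d-1}{\gamma}\|g\|. \tag{5}$$
Next,
$$g_j^0=t_j^{-1/2}g_j-\tau_j^{-1/2}(1-1/t_j)\,y_{j+1},\qquad 0\le1-1/t_j\le\gamma .$$
Therefore $\|g^0\|\le\|g\|+\gamma\|y\|\le d\|g\|$.

Finally, $\Pi-1\ge\varepsilon+qx\ge2\sqrt x$, so
$$\frac{\sqrt x}{\gamma}=\sqrt x+\frac{\sqrt x}{\Pi-1}\le2\sqrt{d-1}+\frac12\le\sqrt{5d}.$$
By (4) and (5), $\langle Ay,y\rangle\le\big(d^2+5d(d-1)^2\big)\|g\|^2\le5d^3\|g\|^2$. ∎

In three dimensions the constant can be reduced.

**Lemma 4.** *If $d=3$, then for all $\varepsilon,q>0$,*
$$A\le\Big(10+\frac1{2\varepsilon q}+\frac4q\Big)B(\varepsilon,q).$$

*Proof.* Denote the factor by $1/c$, fix a mode, and put $\zeta=c(2+x)\le10c<1$. The $j$th diagonal entry of $B$ on the mode is
$$\Big(1+\frac1j\Big)t_j+\Big(1-\frac1j\Big)\frac1{t_{j-1}}\ \ge\ \delta_j:=t_j+\frac1{t_{j-1}}>1 .$$
Thus $B-cA$ is tridiagonal, with diagonal entries at least $\delta_j-\zeta>0$ and off-diagonal entries $-(1-c)$. Its quadratic form is at least
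$$\sum_{j=1}^{n-1}\Big(\tfrac12(\delta_j-\zeta)y_j^2+\tfrac12(\delta_{j+1}-\zeta)y_{j+1}^2-2(1-c)y_jy_{j+1}\Big).$$
Since $\delta_j$ has period two, it suffices to prove $(\delta_1-\zeta)(\delta_2-\zeta)\ge4(1-c)^2$.

We have $\delta_1\delta_2=(1+\Pi)^2/\Pi=4+F(\Pi)$. Also, $t_1+t_2\le1+\Pi$ gives
$$\delta_1+\delta_2=(1+\Pi)(t_1+t_2)/\Pi\le\delta_1\delta_2 .$$
Hence
$$\begin{aligned}(\delta_1-\zeta)(\delta_2-\zeta)&\ge(1-\zeta)\delta_1\delta_2+\zeta^2=(2-\zeta)^2+(1-\zeta)F(\Pi)\\&\ge4(1-c)^2-4cx+(1-10c)F(\Pi).\end{aligned}$$
With $\mu=\Pi-1\ge2\varepsilon+qx$, we have
$$\frac{4x}{F(\Pi)}=\frac{4x}{\mu^2}+\frac{4x}{\mu}\le\frac1{2\varepsilon q}+\frac4q=\frac{1-10c}{c}.$$
So $(1-10c)F(\Pi)\ge4cx$, as required. ∎

### 3.2 Estimates for arbitrary weights

General pivots need not commute with each other or with the $X_k$, so the sine transform no longer applies. We instead multiply the lowest eigenvector of $A$ by a plane wave. Conjugating an operator by an exponential is a standard device in spectral theory. It is useful here because it changes an admissible pivot in an explicit way.

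Throughout this subsection,
$$u=s\otimes\dots\otimes s,\qquad \Lambda=d\lambda,$$
so that $\|u\|=1$ and $Au=\Lambda u$. We write $\iota=\sqrt{-1}$.

**Lemma 5.** *Let $P$ be admissible and suppose $B=\Phi(P)\le\beta A$. Put $b=4d\beta$. If $\Lambda\le\xi\le1$ and $b^2\xi\le1$, there is a complex unit vector $v$ with*
$$\langle Av,v\rangle\ge\xi,\qquad \langle Bv,v\rangle\le124\,\beta\Lambda+12\,b^2\xi^2 .$$

*Proof.* We have $B\le bI$. The diagonal blocks of $B$ are $P_1$ and $P_j+P_{j-1}^{-1}$ for $j\ge2$, and $-c_j$ is an entry of $P_j$. Consequently
$$P_j\le bI,\quad |c_j|\le b\quad(j\le n),\qquad\qquad P_j^{-1}\le bI\quad(j<n). \tag{6}$$

Choose $\theta$ with $2-2\cos\theta=\xi$. Let $U$ be multiplication by $e^{\iota\theta i_{d-1}}$, and set $v=Uu$ and $Z=S_{d-1}$. We have $U^*ZU=e^{-\iota\theta}Z$ and $(Z+Z^T)u=2\cos(\pi h)u$. Since $u$ is real,
$$\langle Av,v\rangle=\Lambda+\xi\cos\pi h=\Lambda+\xi-\tfrac12\xi\lambda\in[\xi,2\xi]. \tag{7}$$
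Because $U$ commutes with $V_j$,
$$P_j^\theta:=U^*P_jU=P_j+c_j\Big(\frac\xi2(Z+Z^T)+\iota\sin\theta\,(Z-Z^T)\Big). \tag{8}$$
By (2),
$$\langle Bv,v\rangle=\sum_{j<n}\big\|(P_j^\theta)^{-1/2}(P_j^\theta u_j-u_{j+1})\big\|^2+\langle P_n^\theta u_n,u_n\rangle. \tag{9}$$
For $j<n$, use (8) to write
$$P_j^\theta u_j-u_{j+1}=r_j+c_j\xi\cos(\pi h)\,u_{j+1}+c_jf_j, \tag{10}$$
where
$$r_j=P_ju_j-u_{j+1},\qquad f_j=\xi\cos(\pi h)(u_j-u_{j+1})+\iota\sin\theta\,(Z-Z^T)u_j .$$
We estimate the three terms of (10) separately.

*First term.* For $j<n$, (6), (8) and $b\xi\le1/b$ give
$$P_j^\theta+P_j^{-\theta}\le2P_j+2b\xi I\le4P_j .$$
Since $P_j^\theta$ is positive definite, $UP_jU^*=P_j^{-\theta}\le4P_j$. Conjugating gives $P_j\le4P_j^\theta$, and so $(P_j^\theta)^{-1}\le4P_j^{-1}$. Therefore
$$\sum_{j<n}\|(P_j^\theta)^{-1/2}r_j\|^2\le4\sum_{j<n}\|P_j^{-1/2}r_j\|^2 .$$

*Second term.* The hypotheses imply $(b\xi)^2\le1$, hence $\beta\xi\le1$. By (1), $S_dP^{-1}S_d^T\le B+2I\le\beta A+2I$. Using (7),
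$$\sum_{j<n}\|(P_j^\theta)^{-1/2}u_{j+1}\|^2=\langle S_dP^{-1}S_d^Tv,v\rangle\le2\beta\xi+2\le4 .$$
The corresponding sum for the second term of (10) is thus at most $4b^2\xi^2$.

*Third term.* Each of $\|(I-S_d^T)u\|$, $\|(I-Z)u\|$ and $\|(I-Z^T)u\|$ is at most $\sqrt\lambda$, and $\sin^2\theta\le\xi$. Hence
$$\sum_{j<n}\|f_j\|^2\le\big(\xi\sqrt\lambda+2\sqrt{\xi\lambda}\big)^2\le9\xi\lambda .$$
By (6),
$$\sum_{j<n}\|(P_j^\theta)^{-1/2}c_jf_j\|^2\le9b^3\xi\lambda\le9b\lambda .$$

It remains to bound the last term in (9). The vector $u_n$ is real and $\|u_n\|^2=s_n^2\le\langle Xs,s\rangle=\lambda$. So (8) gives
$$\langle P_n^\theta u_n,u_n\rangle\le\langle P_nu_n,u_n\rangle+b\lambda .$$
The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Inserting our estimates in (9) and applying (2) to $u$, we get
$$\langle Bv,v\rangle\le12\langle Bu,u\rangle+12b^2\xi^2+28b\lambda .$$
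The lemma follows because $\langle Bu,u\rangle\le\beta\Lambda$ and $b\lambda=4\beta\Lambda$. ∎

**Lemma 6.** *For all admissible pivots,*
$$\operatorname{cond}(\Phi(P)^{-1}A)\ge\frac{h^{-2/3}}{124\,d}.$$

*Proof.* Let $B=\Phi(P)$, and let $\alpha,\beta$ be the best constants in $\alpha A\le B\le\beta A$. The condition number is $\kappa=\beta/\alpha\ge1$. Suppose that $\kappa<h^{-2/3}/(124d)$, and put $\xi=248\kappa\Lambda$. Since $\lambda\le10h^2$ and $768\cdot248\cdot10<124^3$,
$$768\,d^2\kappa^2\xi<1. \tag{11}$$
In particular, $\Lambda\le\xi<1$ and $\kappa\Lambda<2$.

We first show that $\alpha\le2$. Put $\tilde u_j=(-1)^ju_j$. Both $A$ and $B$ have block off-diagonal part $-S_d-S_d^T$, so replacing $u$ by $\tilde u$ raises both quadratic forms by $4\cos\pi h=4-2\lambda$. As $d\ge2$, this gives $\langle A\tilde u,\tilde u\rangle\ge4$. Hence
$$4\alpha\le\langle B\tilde u,\tilde u\rangle\le\alpha\kappa\Lambda+4\le2\alpha+4,$$
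and $\alpha\le2$.

Now $b=4d\alpha\kappa\le8d\kappa$, so $b^2\xi<1$ by (11). Lemma 5 applies and yields
$$\alpha\xi\le124\beta\Lambda+12b^2\xi^2=\tfrac12\alpha\xi+192\,d^2\alpha^2\kappa^2\xi^2 .$$
Therefore $1\le384\,\alpha d^2\kappa^2\xi\le768\,d^2\kappa^2\xi$, which contradicts (11). ∎

### 3.3 The optimal condition number

**Theorem 1.** *Let $A$ be the isotropic Dirichlet matrix with $d\ge2$ and $n\ge2$. Let $\kappa_*$ be the infimum of $\operatorname{cond}(B^{-1}A)$ over all relaxed HSSOR preconditioners of Definition 1. Then*
$$\frac{h^{-2/3}}{124\,d}\le\kappa_*\le\operatorname{cond}\big(B(h^{2/3},h^{-2/3})^{-1}A\big)<20\,d^3h^{-2/3}.$$
*For $d=3$ we also have*
$$\kappa_*\le\operatorname{cond}\big(B(h^{2/3},\tfrac18h^{-2/3})^{-1}A\big)<6h^{-2/3}+42 .$$

*Proof.* The lower bound is Lemma 6. By Lemma 1 and the continuity of the condition number, $\kappa_*\le\operatorname{cond}(B(\varepsilon,q)^{-1}A)$ for all $\varepsilon,q>0$.

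Take $\varepsilon=h^{2/3}$ and $q=h^{-2/3}$. Since $x\ge8h^2$ on every mode, Lemma 2 gives
$$B(\varepsilon,q)\le\big(1+\tfrac94h^{-2/3}\big)A .$$
This factor is less than $4h^{-2/3}$, and Lemma 3 completes the first assertion.

For $d=3$, take $\varepsilon=h^{2/3}$ and $q=h^{-2/3}/8$. Now $x\ge16h^2$, and Lemmas 2 and 4 bound the condition number by
$$\big(1+\tfrac38h^{-2/3}\big)\big(14+32h^{2/3}\big)=\tfrac{21}4h^{-2/3}+26+32h^{2/3}.$$
Since $h\le1/3$, we have $h^{2/3}<1/2$, and the second assertion follows. ∎

The upper bounds are strict, so they are also met by finite positive weights.

**Remark 1.** For the Dirichlet problem, the pivots must vary with the plane if the order $h^{-1}$ is to be improved. Suppose $P_1=\dots=P_n$, and take $B,\alpha,\beta,u$ as in the proof of Lemma 6. Choose $i$ with $s_i^2\ge h$, and put $w_j=u_{j+i-1}$, understood as zero when $j+i-1>n$. The terms of (2) for $w$ are among those for $u$, so $\langle Bw,w\rangle\le\beta\Lambda$. On the other hand, $\langle Aw,w\rangle\ge\|w_1\|^2\ge h$. Hence $\beta/\alpha\ge1/(10dh)$.

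**Remark 2.** The upper bounds for $B(\varepsilon,q)$ also hold with periodic boundary conditions, the case considered in [10]. Use $n+1$ points per direction with $d-1$ dividing $n+1$, let $S$ be the cyclic shift, and set $\tau_j=1$. Restrict to the transverse Fourier modes with all $x_k\ne0$, so that $\lambda\le x_k\le4$. Then (4) and the proofs of Lemmas 2–4 hold with cyclic indices. In Lemma 4 the diagonal entries are exactly $\delta_j$.

## 4 Multiple sweep scheme

By Lemma 6, one sweep with admissible pivots cannot improve on $h^{-2/3}$. Several sweeps can, because each may serve a different range of frequencies. We use geometrically spaced parameters, as is classical for ADI [15] and frequency filtering [16]; see also [3].

For an integer $m\ge1$, put
$$\rho=h^{-2/(2m+1)},\qquad C_i=5d^3B(\rho^{-i},\rho^i),\qquad i=1,\dots,m .$$

**Lemma 7.** *We have $A\le C_i$ for every $i$. On each mode, $C_i\le45d^3\rho A$ for at least one $i$.*

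*Proof.* The first assertion is Lemma 3. For the second we apply Lemma 2.

If $x\ge1/\rho$, take $i=1$. The first entry of the minimum bounds the factor in Lemma 2 by $1+2/\rho+2\rho\le9\rho$.

Otherwise $\rho^{-2m-1}=h^2\le x<1/\rho$, so $\rho^{-2i-1}\le x\le\rho^{-2i+1}$ for some $i\in\{1,\dots,m\}$. The second entry then bounds the factor by
$$1+4\rho^{-2i}/x+4\rho^{2i}x\le1+8\rho\le9\rho .\qquad∎$$

**Theorem 2.** *Let $A$ be the isotropic Dirichlet matrix with $d,n\ge2$, and let $m\ge1$. The additive combination of the $m$ sweeps satisfies*
$$\operatorname{cond}\Big(\sum_{i=1}^mC_i^{-1}A\Big)\le45\,m\,d^3\,h^{-2/(2m+1)} .$$
*Their successive application satisfies, in the energy norm,*
$$\big\|(I-C_m^{-1}A)\cdots(I-C_1^{-1}A)\big\|_A\le1-\frac{h^{2/(2m+1)}}{45\,d^3}.$$

*Proof.* The modes are $A$-orthogonal and invariant under all these matrices, so it suffices to consider one mode. There Lemma 7 gives
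$$(45d^3\rho)^{-1}A^{-1}\le\sum_{i=1}^mC_i^{-1}\le mA^{-1},$$
which proves the first bound. Each $I-C_i^{-1}A$ is self-adjoint in the $A$-inner product and has spectrum in $[0,1]$. On the given mode, at least one of them has norm at most $1-(45d^3\rho)^{-1}$. This proves the second bound. ∎

For $d=3$ and $m=2$, the additive scheme has condition number $O(h^{-2/5})$. To leading order it uses the same $4n^2$ tridiagonal solves as one application of HSSOR. For $m=\lceil\log_2(1/h)\rceil$ we have $\rho\le2$, so the successive scheme converges at a rate independent of $h$, with $O(n^d\log n)$ operations per cycle for fixed $d$.

## 5 Conclusion

For the isotropic Dirichlet problem on the cube, weighting the pivots of HSSOR lowers the condition number to order $h^{-2/3}$ in every dimension $d\ge2$, and no choice of weights gives a smaller order. In three dimensions this improves the $h^{-2}$ estimate of [10] and the $O(h^{-1})$ estimate of [12]. Two alternating sweeps give $O(h^{-2/5})$ for about the number of line solves used by HSSOR. We have not optimized the constants or tested the methods numerically, and we do not claim that the exponents in Theorem 2 are optimal for $m\ge2$.
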